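# Minimax Rate of Moments in Simultaneous Perturbation Stochastic Approximation for Plants with Memory and Arbitrarily Correlated Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The steady-state cost of an unknown dynamic plant is to be minimized over $p$ parameters, using a single record of $n$ noisy cost measurements. The steady-state cost is strongly convex and has $2m+1$ bounded derivatives. The mean step response approaches it, together with these derivatives, at a known rate $\varphi(\ell)$. The measurement noise is independent of the experiment and has a bounded $q$th moment, $q\ge2$, but its mean and correlation are arbitrary. We determine the minimax $L_q$-error up to factors that do not depend on $\varphi$, $p$, or $n$. The static rate $n^{-m/(2m+1)}$ is attainable if and only if $\sum_\ell(\varphi(\ell)/\ell)^{1/(m+1)}<\infty$. For exponential forgetting with time constant $\tau$ the error is of order $(p^2\tau/n)^{m/(2m+1)}$, with no logarithmic factor. For $\varphi(\ell)=\ell^{-s}$, $s\ne m$, it is of order $(p^2/n)^{\nu/(2\nu+1)}$, where $\nu=\min(m,s)$. The optimum is attained by a simultaneous perturbation method with random holding times, in which longer holds use larger perturbations. The minimax cumulative steady-state loss is also determined.**

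***Index Terms*—Direct adaptive control, extremum seeking, minimax lower bounds, moment inequalities, multilevel methods, stochastic approximation.**

## I. Introduction

This paper determines how fast a dynamic plant can be tuned from measurements of its cost alone, when nothing is known about the dependence structure of the measurement noise.

The starting point is Gerencsér's analysis [1] of the simultaneous perturbation stochastic approximation (SPSA) method of Spall [2]. For a cost with $2m+1$ derivatives and $L$-mixing noise, he showed that all $L_q$-norms of the error decrease as $n^{-m/(2m+1)}$. For $m=1$ he also showed that the mixing assumption can be replaced by mere boundedness of the noise. The exponent goes back to Fabian [3], and Polyak and Tsybakov [4] proved that it is optimal. Robustness to arbitrary noise appears in [5] and [6]. The dependence on the dimension is now known as well: the upper bound of [7] is matched by the lower bound of [8]; see also [9].

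All these results concern a static plant, whose output depends on the current parameter only. The application that motivates [1], however, is direct adaptive control [10]. There a change of the parameter takes effect gradually, and the two problems of memory and noise interact. Arbitrary noise is rejected by changing the perturbation often, while the steady-state cost is seen only by keeping it fixed for a long time.

The usual remedy is to wait for the transient to decay before each measurement. Separation of time scales underlies extremum seeking [11], [12], and growing run lengths are used in simulation optimization [13]. Burn-in periods or long holds are also used for decision-dependent data [14], [15] and in switchback experiments [16], where they cost a logarithmic factor under geometric mixing. Matching upper and lower bounds were obtained in [17] for Markovian noise that the parameter does not influence. We know of no earlier result that gives the optimal rate when the plant has memory and the noise is arbitrarily correlated.

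We find this rate for strongly convex steady-state costs and for every known rate at which the step response and its derivatives settle. It has three consequences.

1. A single series decides whether the memory of the plant changes the rate. For exponentially forgetting plants it does not, so the logarithm caused by waiting can be avoided.
2. If the plant forgets as $\ell^{-s}$, then difference schemes of order $m>s$ cannot improve the exponent $s/(2s+1)$. For $1<s<m$, mixing noise and bounded noise therefore lead to different exponents.
3. When $s<m$, every rate-optimal procedure must, in the worst case, spend a fixed fraction of its time far from the optimum. This excludes the classical requirement that the perturbations tend to zero.

The method uses the fact that the late part of a step response is small together with its derivatives. That part can be differentiated with a large perturbation at little cost in bias. A large perturbation amplifies the noise less, so long holds are seldom needed.

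Several tools are borrowed. The telescoping sum with a randomly chosen term comes from multilevel Monte Carlo [18]–[20], and the spherical gradient estimate is that of [21]. The lower bound uses the van Trees inequality [22], a radial cutoff as in [8], and a variant of the multiscale random walk of [23]. Bounding information by cumulative loss is an idea found in [24] and [25].

## II. The Problem Formulation

Let $D_0$ and $D$ be the closed Euclidean balls of radii 1 and 2 about the origin of $\mathbb R^p$. Fix an integer $m\ge1$ and numbers $q\ge2$, $\alpha>0$, and $K\ge\max(1,5\alpha)$. For a function $g$ on $D$, let $\|g\|$ be the supremum over $D$ of the operator norms of its derivatives of orders $0,\dots,2m+1$. The $L_q$-norm is denoted by $\|\cdot\|_q$.

A *system constant* is a positive number depending only on $m,q,\alpha,K$. We write $a\lesssim b$ if $a\le Cb$ with a system constant $C$, and $a\asymp b$ if also $b\lesssim a$.

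The plant has an unobserved state $x_t$ in a measurable space. Given the past and the input $\theta_t\in D$, the state $x_t$ has law $P_{\theta_t}(x_{t-1},\cdot)$. We measure

$$y_t=f(x_t)+\epsilon_t .$$

The kernels $P_\theta$ and the cost $f$ are unknown. Let $\varphi$ be a known positive nonincreasing sequence with $\varphi(0)=\varphi(1)=1$ and $\varphi(\ell)\to0$.

*Condition 2.1:* The steady-state cost $L$ is $2m+1$ times continuously differentiable, $\|L\|\le K$, and $\nabla^2L\ge\alpha I$ on $D$. Its gradient vanishes at a point $\theta^*\in D_0$.

*Condition 2.2:* There is a function $V\ge1$ with $V(x_0)\le K$ and $|f|\le KV$ such that

$$\|\theta\mapsto P_\theta^\ell f(x)-L(\theta)\|\le K\varphi(\ell)V(x)\qquad\text{for all }x\text{ and }\ell\ge1. \tag{1}$$

Moreover, $E_xV(x_t)^q\le KV(x)^q$ for every starting state $x$, every $t$, and every nonanticipating choice of inputs.

*Condition 2.3:* The sequence $(\epsilon_t)$ is independent of the randomness that drives the plant and of the randomization of the procedure, and $\|\epsilon_t\|_q\le K$ for all $t$.

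Plants and noises satisfying these conditions are called *admissible*. Every deterministic noise sequence bounded by $K$ is admissible.

*Remark:* Consider $x_t=F(\theta_t)x_{t-1}+G(\theta_t)e_t$ with a quadratic cost and centered i.i.d. $e_t$ having all moments. Suppose that $F,G$ are smooth and that the matrices $F(\theta)$ are uniform contractions in a common norm. Then Condition 2.2 holds for some $K$, with $V=1+|x|^2$ and exponential $\varphi$. A smooth static map followed by a linear filter with impulse response $(h_j)$ satisfies it when $\sum_{j\ge\ell}|h_j|=O(\varphi(\ell))$.

A *procedure* chooses $\theta_t$ from the earlier measurements and its own randomization. It stops no later than some deterministic time and returns $\hat\theta$. Its *loss* is $E\sum_t|\theta_t-\theta^*|^2$, summed until it stops. By Condition 2.1 this is equivalent to the cumulative steady-state loss $E\sum_t(L(\theta_t)-L(\theta^*))$.

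For $0<\delta<1$ define

$$T(\delta)=\min\{\ell:\varphi(\ell)\le\delta\},\qquad A(T)=\sum_{\ell=1}^T\Big(\frac{\varphi(\ell)}{\ell}\Big)^{1/(m+1)},$$

$$N(\delta)=p^2\delta^{-2-1/m}A(T(\delta))^{1+1/m},\qquad \Lambda(\delta)=p^2\delta^{-2}T(\delta). \tag{2}$$

These will be the time and the loss needed for accuracy $\delta$. For comparison, a static method that waits $T(\delta)$ steps before each measurement takes time of order $p^2\delta^{-2-1/m}T(\delta)$.

*The Levels:* Put $\ell_0=1$ and $\lambda_0=2$. As long as $\varphi(\ell_{i-1})>\delta$, put $\lambda_i=\varphi(\ell_{i-1})$ and let $\ell_i$ be the smallest power of two with

$$\varphi(\ell_i)\le\max(\delta,\lambda_i/2).$$

Let $I\ge1$ be the first index with $\varphi(\ell_I)\le\delta$. For $0\le i\le I$ define

$$S=\sum_{i=0}^I(\lambda_i\ell_i^m)^{1/(m+1)},\qquad w_i=\frac{(\lambda_i\ell_i^m)^{1/(m+1)}}S,\qquad c_i=\Big(\frac{\delta w_i}{\lambda_i}\Big)^{1/(2m)},$$

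$$U=S^{1+1/m}\delta^{-1/m},\qquad Z=\sum_{i=0}^Ic_i^{-2},\qquad B=\lceil p^2Z/\delta^2\rceil .$$

For $1\le j\le m$ let $r_j=(2j-1)/(2m)$. Define the weights $\eta_j$ by the Vandermonde system

$$\sum_j\eta_j=1,\qquad\sum_j\eta_jr_j^{2k}=0\quad(1\le k<m). \tag{3}$$

They correspond to the central difference formula used in [1, Sec. IV].

*The Multilevel SPSA Method:* Apply the input 0 for $t_1$ steps, where $t_1$ is uniform on $\{1,\dots,2\ell_I\}$. Put $\hat\theta_1=0$. For $b=1,\dots,B$, proceed as follows.

1. Draw independently a level $i$ with probability $1/(Zc_i^2)$, an index $j$ uniformly, and a vector $\Delta$ uniformly from the unit sphere.
2. Hold the input $\hat\theta_b+c_ir_j\Delta$ at the times $t_b+1,\dots,t_{b+1}$, where $t_{b+1}=t_b+2\ell_i$.
3. For $k\le i$ let $Y_k$ be the mean of $y_{t_b+\ell}$ over $\ell_k<\ell\le2\ell_k$, and put $Y_{-1}=0$. With $\Pi$ denoting projection onto $D_0$, set

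$$H_b=\frac{m\eta_j}{r_j}\,pZc_i\,(Y_i-Y_{i-1})\Delta,\qquad \hat\theta_{b+1}=\Pi\Big(\hat\theta_b-\frac{2}{\alpha(b+1)}H_b\Big). \tag{4}$$

Return $\hat\theta=\hat\theta_{B+1}$. If the run would last longer than $n_0=16p^2U/\delta^2$ steps, stop at time $\lfloor n_0\rfloor$ and return 0.

*Theorem 2.1:* Let $0<\delta<1$. Under Conditions 2.1–2.3 the multilevel SPSA method uses at most $n_0\asymp N(\delta)$ measurements, its loss is $\lesssim\Lambda(\delta)$, and

$$\|\hat\theta-\theta^*\|_q\lesssim\delta .$$

*Theorem 2.2:* There is a system constant $\kappa\le1$ with the following properties. In each case a single admissible noise is used, and "worst-case" refers to admissible plants. The error is $\|\hat\theta-\theta^*\|_2$.

a) For $0<\delta<1$ there is a noise under which every procedure with at most $N(\delta)$ measurements has worst-case error at least $\kappa\delta$.

b) For $0<\delta<1$ there is a noise with $|\epsilon_t|\le K$ under which every procedure with worst-case loss at most $\Lambda(\delta)$ has worst-case error at least $\kappa\delta$.

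c) For every $n$ and every power of two $M\ge1$ there is a noise with $|\epsilon_t|\le K$ under which every procedure with at most $n$ measurements has worst-case error at least

$$\kappa\min\big\{\varphi(M),\ \varphi(M)^{1/(2m+1)}(p^2M/n)^{m/(2m+1)}\big\}.$$

Let $\mathcal E_n$ be the minimax value of $\|\hat\theta-\theta^*\|_q$ over procedures with at most $n$ measurements. Let $\mathcal R_n$ be the minimax loss over procedures that run for exactly $n$ steps. In both, the maximum is over admissible plants and noises.

*Theorem 2.3:* Define

$$\delta_n=\inf\{\delta:N(\delta)\le n\},\qquad\delta_n'=\inf\{\delta:\Lambda(\delta)\le n\delta^2\},$$

where $\delta$ ranges over $(0,1)$ and $\inf\emptyset=1$. Then

$$\mathcal E_n\asymp\delta_n,\qquad\mathcal R_n\asymp n(\delta_n')^2 .$$

In particular, for fixed $p$, we have $\mathcal E_n=O(n^{-m/(2m+1)})$ if and only if

$$\sum_{\ell=1}^\infty\Big(\frac{\varphi(\ell)}\ell\Big)^{1/(m+1)}<\infty. \tag{5}$$

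*Corollary 2.1:* Let $n\ge2p^2$, and in the first row let $\tau\ge1$ and $n\ge2p^2\tau$. The following orders hold, with constants that may depend on $s$ but not on $n,p,\tau$.

| $\varphi(\ell)$ | $\mathcal E_n$ | $\mathcal R_n$ |
|---|---|---|
| $e^{-(\ell-1)/\tau}$ | $(p^2\tau/n)^{m/(2m+1)}$ | $p\sqrt{n\tau\log(n/(p^2\tau))}$ |
| $\ell^{-s},\ s>m$ | $(p^2/n)^{m/(2m+1)}$ | $n(p^2/n)^{2s/(4s+1)}$ |
| $\ell^{-s},\ s=m$ | $(p^2/n)^{m/(2m+1)}(\log(n/p^2))^{(m+1)/(2m+1)}$ | $n(p^2/n)^{2s/(4s+1)}$ |
| $\ell^{-s},\ 0<s<m$ | $(p^2/n)^{s/(2s+1)}$ | $n(p^2/n)^{2s/(4s+1)}$ |

All entries, except possibly $\mathcal E_n$ for $s=m$, remain valid if the noise is restricted by $|\epsilon_t|\le K$.

*Remark:* Large perturbations cannot be dispensed with. For $s<m$ we have $\Lambda(\delta)\asymp N(\delta)$. By Theorem 2.2 b), a procedure with worst-case error $O(\mathcal E_n)$ then has worst-case loss of order $n$. For exponential forgetting, the classical perturbation size $n^{-1/(4m+2)}$ corresponds to a loss of order $n^{2m/(2m+1)}$. By the same result, every procedure with so small a loss misses the optimal error by a factor of order $\sqrt{\log n}$ at least.

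*Remark:* The method does not use $K$ or $q$. Its error analysis involves the initial state only through $\sup_t\|V(x_t)\|_q$, so it can be restarted on epochs of doubling length. Hence the single design $\varphi(\ell)=\ell^{-m-1}$ gives error $O(n^{-m/(2m+1)})$ for every admissible exponentially forgetting plant, without knowledge of the time constant.

*Remark:* We assume strong convexity and use projection, whereas [1] assumes stability of the associated differential equation and uses resetting. The lower bounds are minimax statements: the unfavorable plant and noise depend on $n$. For uniformly bounded noise we do not determine the logarithmic factor in the critical case $s=m$, and (5) is only shown to be sufficient.

## III. The Analysis

In this section we prove Theorem 2.1. Until Step 5 the time limit $n_0$ is ignored.

*Step 1—Properties of the Levels:*

*Lemma 3.1:* For $1\le i\le I$,

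$$\ell_i\ge2\ell_{i-1},\qquad\lambda_i\le\lambda_{i-1}/2,\qquad\varphi(\ell)>\lambda_i/2\ \text{ for }\ell\le\ell_i/2, \tag{6}$$

and $c_i\ge2^{1/(m+1)}c_{i-1}$. For $0\le i\le I$,

$$c_i\le1,\qquad\lambda_ic_i^{2m}=\delta w_i,\qquad\ell_i=Uw_ic_i^2. \tag{7}$$

Finally, $T(\delta)\le\ell_I<2T(\delta)$, $\ \ell_I\le U\lesssim T(\delta)\delta^{-1/m}$, and $p^2U/\delta^2\asymp N(\delta)$.

*Proof:* The relations (6) and the bounds on $\ell_I$ in terms of $T(\delta)$ follow from the minimality of $\ell_i$ and from $\lambda_i>\delta$. The last inequality also gives $c_i\le1$. The identities in (7) follow by substitution, and they imply $\ell_I\le U$. Since $c_i$ is proportional to $(\ell_i/\lambda_i)^{1/(2m+2)}$, its growth follows from (6). Also $S\lesssim\ell_I^{m/(m+1)}$, which gives the upper bound on $U$.

It remains to show that $S\asymp A(T(\delta))$. As $\varphi\le\lambda_i$ on $(\ell_{i-1},\ell_i]$,

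$$A(T(\delta))\le1+\sum_{i=1}^I\lambda_i^{1/(m+1)}\sum_{\ell\le\ell_i}\ell^{-1/(m+1)}\lesssim S .$$

Conversely, the intervals $(\ell_i/4,\ell_i/2]$, $1\le i\le I$, are disjoint and lie below $T(\delta)$. By (6), the $i$th contributes at least $\frac14(\lambda_i\ell_i^m)^{1/(m+1)}$ to $A(T(\delta))$. The term $i=0$ of $S$ is at most $2A(1)$. ∎

*Step 2—The Bias:* Let $\mathcal F_b$ be generated by the entire noise sequence, by $t_1$, and by the states and draws up to time $t_b$. Put $V_b=V(x_{t_b})$. The times $t_b$ depend only on the randomization of the procedure. Conditioning on it and on the noise, we get $\|V_b\|_q\lesssim1$ from Condition 2.2.

*Lemma 3.2:* The bias $\beta_b=E[H_b|\mathcal F_b]-\nabla L(\hat\theta_b)$ satisfies $|\beta_b|\lesssim\delta V_b$.

*Proof:* Let $L_k(\theta)$ be the mean of $P_\theta^\ell f(x_{t_b})$ over $\ell_k<\ell\le2\ell_k$. Put $L_{-1}=0$ and $G_i=L_i-L_{i-1}$. By (1),

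$$\|G_i\|\le2K\lambda_iV_b,\qquad\|L_I-L\|\le K\delta V_b .$$

For each level, the measurement noise contained in $Y_i-Y_{i-1}$ is $\mathcal F_b$-measurable. Since $E\Delta=0$, it does not contribute to the conditional mean. Thus

$$E[H_b|\mathcal F_b]=\sum_{i,j}\eta_j\frac p{c_ir_j}E_\Delta\big[G_i(\hat\theta_b+c_ir_j\Delta)\Delta\big]=\sum_{i,j}\eta_jE_\Xi\nabla G_i(\hat\theta_b+c_ir_j\Xi).$$

Here $\Xi$ is uniform in the unit ball, and the second equality is the divergence theorem.

Expand $\nabla G_i$ at $\hat\theta_b$ up to degree $2m-1$. The odd terms have mean zero, and (3) removes the even terms of positive degree. The remainder is $\lesssim\|G_i\|c_i^{2m}$. Now $\sum_iG_i=L_I$, and $\sum_i\lambda_ic_i^{2m}=\delta$ by (7). The lemma follows. ∎

*Step 3—Moments of the Gradient Estimator:* The number of levels is unbounded. The essential point of the next lemma is that the noise cannot be large at all of them at once.

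*Lemma 3.3:* We have $\big\|E[|H_b|^2|\mathcal F_b]\big\|_{q/2}\lesssim p^2Z$. If $q>2$, then also $E|H_b|^q\lesssim p^qZ^{q-1}$.

*Proof:* By (4),

$$E[|H_b|^2|\mathcal F_b]\lesssim p^2Z\sum_{i=0}^IE\big[(Y_i-Y_{i-1})^2\,\big|\,\mathcal F_b,\ \text{level }i\big]. \tag{8}$$

We treat the plant and the measurement noise separately.

*The plant.* Condition also on the held input $\theta$. Let $J_k$ be the mean of $f(x_t)-L(\theta)$ over the window that defines $Y_k$. For times $t\le t'$ within the hold, the Markov property and Condition 2.2 give

$$\big|E(f(x_t)-L(\theta))(f(x_{t'})-L(\theta))\big|\lesssim\varphi(t'-t)V_b^2 .$$

Therefore

$$EJ_k^2\lesssim\frac{V_b^2}{\ell_k}\sum_{h=0}^{\ell_k-1}\varphi(h)\le V_b^2\Big(\frac{\ell_{\lfloor k/2\rfloor}}{\ell_k}+\varphi(\ell_{\lfloor k/2\rfloor})\Big)\lesssim2^{-k/2}V_b^2$$

by (6). The plant contributes $J_i-J_{i-1}$ to $Y_i-Y_{i-1}$ when $i\ge1$, and $J_0+L(\theta)$ when $i=0$. Its total contribution to the sum in (8) is thus $\lesssim V_b^2$.

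*The noise.* Write $\mathsf A_\ell\epsilon(t)=\ell^{-1}\sum_{h=1}^\ell\epsilon_{t+h}$. The noise in $Y_i-Y_{i-1}$ is $e_i(t_b)$, where $e_0(t)=\epsilon_{t+2}$ and

$$e_i=2(\mathsf A_{2\ell_i}-\mathsf A_{2\ell_{i-1}})\epsilon-(\mathsf A_{\ell_i}-\mathsf A_{\ell_{i-1}})\epsilon,\qquad i\ge1 .$$

Put $Q(t)=\sum_{i=0}^Ie_i(t)^2$. This depends only on $\epsilon_{t+1},\dots,\epsilon_{t+2\ell_I}$.

The variables $t_1$, $t_b-t_1$, and $(\epsilon_t)$ are independent. Given the last two, $t_b$ is uniform on the $2\ell_I$ integers following $a=t_b-t_1$. Apply Theorem 6.1 of the Appendix to the restriction of $\epsilon$ to $(a,a+4\ell_I]$. It gives

$$\frac1{2\ell_I}\sum_{t=a+1}^{a+2\ell_I}Q(t)^{q/2}\lesssim\frac1{\ell_I}\sum_{t=a+1}^{a+4\ell_I}|\epsilon_t|^q .$$

Taking expectations, we obtain $\|Q(t_b)\|_{q/2}\lesssim1$. Together with (8) this proves the first assertion.

For the second, note that $\|Y_i-Y_{i-1}\|_q\lesssim1$ conditionally on the level. Hence

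$$E|H_b|^q\lesssim\sum_i\frac{(pZc_i)^q}{Zc_i^2}=p^qZ^{q-1}\sum_ic_i^{q-2}.$$

The last sum is $\lesssim1$, since the $c_i$ grow geometrically and do not exceed 1. ∎

*Step 4—The Recursion:* Put $d_k=\hat\theta_k-\theta^*$ and $\xi_k=H_k-E[H_k|\mathcal F_k]$. We use the nonexpansiveness of $\Pi$ and the inequalities

$$d_k^T\nabla L(\hat\theta_k)\ge\alpha|d_k|^2,\qquad2|d_k||\beta_k|\le\alpha|d_k|^2+|\beta_k|^2/\alpha .$$

From (4) they give

$$k(k+1)|d_{k+1}|^2\le(k-1)k|d_k|^2+\frac{2k}{\alpha^2}|\beta_k|^2-\frac{4k}\alpha d_k^T\xi_k+\frac4{\alpha^2}|H_k|^2 .$$

Fix $b\le B$ and define

$$X=\max_{k\le b+1}k|d_k|,\qquad W=\Big\|\Big(\sum_{k\le b}|H_k|^2\Big)^{1/2}\Big\|_q .$$

Summation yields

$$X^2\lesssim1+\sum_{k\le b}k|\beta_k|^2+\max_{k\le b}\Big|\sum_{h\le k}h\,d_h^T\xi_h\Big|+\sum_{k\le b}|H_k|^2 .$$

Lemma 3.2 implies $\|E[H_k|\mathcal F_k]\|_q\lesssim1$. By (16) of the Appendix and the Cauchy–Schwarz inequality, the $L_{q/2}$-norm of the martingale term is therefore $\lesssim\|X\|_q(W+\sqrt b)$. Consequently

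$$\|X\|_q^2\lesssim1+b^2\delta^2+\|X\|_q(W+\sqrt b)+W^2 .$$

Since $X$ is bounded, we may solve this inequality, obtaining

$$\|d_{b+1}\|_q\lesssim\delta+b^{-1/2}+W/b. \tag{9}$$

The conditions for exponent $q$ imply those for exponent 2. For the latter, Lemma 3.3 gives $W^2\lesssim bp^2Z$. As $Z\ge1$, we conclude that

$$E|d_b|^2\lesssim\min(1,\ \delta^2+p^2Z/b),\qquad1\le b\le B+1. \tag{10}$$

For $q>2$ take $b=B$, and note that $B\ge Z$. Lemma 3.3 and (17) give

$$W^2\lesssim Bp^2Z+(Bp^qZ^{q-1})^{2/q}=Bp^2Z\big(1+(Z/B)^{1-2/q}\big)\lesssim Bp^2Z .$$

Thus for every $q\ge2$, (9) and the choice of $B$ give $\|d_{B+1}\|_q\lesssim\delta$.

*Step 5—Running Time and Loss:* By (7), the mean length of a hold is

$$\sum_i\frac{2\ell_i}{Zc_i^2}=\frac{2U}Z .$$

Since $B\le2p^2Z/\delta^2$, the total length of the holds has mean at most $n_0/4$. These lengths are independent. Each of them, like $t_1$, is at most $2U\le n_0/8$. Using $e^u\le1+2u$ on $[0,1]$, we get

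$$P(t_{B+1}>n_0)\le\exp\Big(-\frac{7n_0/8}{2U}+\frac{n_0/2}{2U}\Big)=\exp(-3p^2/\delta^2)\lesssim\delta^q .$$

On this event the error is at most 1, so the time limit preserves the error bound. Lemma 3.1 gives $n_0\asymp N(\delta)$.

The initial wait contributes at most $2\ell_I$ to the loss. Since the level is independent of $d_b$, round $b$ contributes at most

$$\frac{4U}ZE|d_b|^2+\frac4Z\sum_i\ell_i .$$

By (10), $\sum_{b\le B}E|d_b|^2\lesssim p^2Z\log(2/\delta)$. The total loss is therefore

$$\lesssim p^2U\log(2/\delta)+p^2\ell_I/\delta^2\lesssim\Lambda(\delta),$$

where we used $U\lesssim T(\delta)\delta^{-1/m}$. Theorem 2.1 is proved. ∎

## IV. Lower Bounds

We construct plants with several channels, each having its own memory length and its own spatial scale. Each channel is hidden by a noise with the same memory length. All parts of Theorem 2.2 follow from the next lemma.

*Lemma 4.1:* There is a system constant $\kappa_0$ with the following property. Take finitely many powers of two $M_i\ge1$, radii $0<R_i\le1$, and weights $\omega_i>0$ with $\sum_i\omega_i=1$. Suppose that $0<\rho\le\min_iR_i/4$ and

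$$\rho\sum_{i:M_i>\ell}\omega_iR_i^{-2m}\le\kappa_0\varphi(\ell)\qquad\text{for all }\ell\ge0. \tag{11}$$

Then there are a prior on admissible plants and an admissible noise such that every procedure satisfies

$$E|\hat\theta-\theta^*|^2\gtrsim\frac{p^2}{p^2\rho^{-2}+E\sum_t\Gamma(|\theta_t-\theta^*|)},\qquad\Gamma(r)=r^2\sum_{i:\,2R_i\ge r}\frac{\omega_i}{M_i}. \tag{12}$$

The expectations include the prior. If there is only one index $i$, the noise satisfies $|\epsilon_t|\le K$.

*Proof:*

*Step 1—The Plants:* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1,\infty)$. For $|v|\le\rho$ define

$$g_i(\theta,v)=\alpha\omega_i\,(|v|^2-2v^T\theta)\,\chi(|\theta|^2/R_i^2).$$

The $j$th derivative of the cutoff has operator norm $\lesssim R_i^{-j}$, independently of $p$. Hence $\|g_i(\cdot,v)\|\lesssim\rho\omega_iR_i^{-2m}$. For small $\kappa_0$, (11) gives

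$$\sum_{i:M_i>\ell}\|g_i(\cdot,v)\|\le\alpha\varphi(\ell),\qquad\ell\ge0. \tag{13}$$

Let the state be the list of past inputs, initially empty with cost zero. Let the cost at time $t\ge1$ be

$$\alpha|\theta_t|^2+\sum_is_t^i,\qquad s_t^i=\frac1{M_i}\sum_{h=0}^{M_i-1}g_i(\theta_{t-h},v),$$

where terms with $t-h\le0$ are omitted.

The steady-state cost is $L=\alpha|\theta|^2+\sum_ig_i$. By (13) with $\ell=0$, we have $|f|\le5\alpha$, $\|L\|\le5\alpha$, and $\nabla^2L\ge\alpha I$. Near $v$ all cutoffs equal 1 and $L=\alpha|\theta-v|^2$, so $\theta^*=v$.

After a hold of $\ell$ steps, every channel with $M_i\le\ell$ has settled exactly. Each other channel differs from $g_i$ by at most $2\|g_i\|$ in norm. Thus (13) gives Condition 2.2 with $V=1$.

*Step 2—The Noise:* Let $\psi(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $\psi=0$ elsewhere. This is a continuously differentiable probability density with Fisher information $\pi^2$. Let the variables $\zeta_t^i$ be independent with density $\psi$. Put $\sigma=K/(7\sqrt q)$ and

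$$\gamma_i(t)=\gcd(t,M_i),\qquad\sigma_t^i=\sigma\sqrt{\omega_i}\,(\gamma_i(t)/M_i)^{1/4}.$$

Define $\epsilon_0^i=0$ and, for $t\ge1$,

$$\epsilon_t^i=\begin{cases}\sigma_t^i\zeta_t^i,&\gamma_i(t)=M_i,\\ \epsilon^i_{t-\gamma_i(t)}+\sigma_t^i\zeta_t^i,&\gamma_i(t)<M_i.\end{cases}$$

Each step back in this recursion at least doubles $\gamma_i$, so

$$|\epsilon_t^i|\le\sigma\sqrt{\omega_i}\sum_{k\ge0}2^{-k/4}\le7\sigma\sqrt{\omega_i}.$$

The channels are independent and symmetric. By Khintchine's inequality, $\epsilon_t=\sum_i\epsilon_t^i$ satisfies $\|\epsilon_t\|_q\le7\sigma\sqrt q=K$. With one channel, $|\epsilon_t|\le K$.

*Step 3—The Information in One Channel:* We give the procedure every $y_t^i=s_t^i+\epsilon_t^i$ separately, which can only help it. With $y_0^i=s_0^i=0$, this is equivalent to giving it

$$z_t^i=\begin{cases}y_t^i,&\gamma_i(t)=M_i,\\ y_t^i-y^i_{t-\gamma_i(t)},&\gamma_i(t)<M_i.\end{cases}$$

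We have $z_t^i=\mu_t^i+\sigma_t^i\zeta_t^i$, where $\mu_t^i$ equals $s_t^i$ or $s_t^i-s^i_{t-\gamma_i(t)}$, respectively.

Fix the randomization of the procedure. Then $\mu_t^i$ is a function of $v$ and of the observations before time $t$. After the procedure has stopped, we replace $\mu_t^i$ by zero. Gradients in $v$ are taken with the observations fixed.

Drop the index $i$, and put

$$u_t=\nabla_vg(\theta_t,v)=-2\alpha\omega(\theta_t-v)\chi(|\theta_t|^2/R^2),$$

with $u_t=0$ for $t\le0$ and after stopping.

If $\gamma(t)=M$, then $|\nabla_v\mu_t|^2\le M^{-1}\sum_{h<M}|u_{t-h}|^2$. The windows belonging to these times are disjoint, so together they contribute at most $M^{-1}\sum_t|u_t|^2$.

If $\gamma(t)=\gamma<M$, then up to the stopping time $\nabla_v\mu_t=M^{-1}\sum_{h<\gamma}(u_{t-h}-u_{t-M-h})$. Hence

$$|\nabla_v\mu_t|^2\le\frac{2\gamma}{M^2}\sum_{h<\gamma}\big(|u_{t-h}|^2+|u_{t-M-h}|^2\big).$$

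These times are $2\gamma$ apart, so together they contribute at most $4\gamma M^{-2}\sum_t|u_t|^2$.

Dividing by the squared noise scales and summing over $\gamma$, we find

$$\sum_t\frac{|\nabla_v\mu_t|^2}{\sigma_t^2}\le\frac{1+4\sum_{k\ge1}2^{-k/2}}{\sigma^2\omega M}\sum_t|u_t|^2\lesssim\frac\omega M\sum_t|\theta_t-v|^2\,\mathbf 1\{|\theta_t-v|\le2R\}. \tag{14}$$

*Step 4—The van Trees Argument:* Let the coordinates of $\sqrt p\,v/\rho$ be independent with density $\psi$, so that $|v|\le\rho$. The joint density $\Psi(v,z)$ is the product of the prior density and the factors $\psi((z_t^i-\mu_t^i)/\sigma_t^i)/\sigma_t^i$. It is continuously differentiable and compactly supported in $v$.

We may assume $\hat\theta\in D_0$. Integration by parts gives $\int(\hat\theta-v)^T\nabla_v\Psi\,dv\,dz=p$. By the Cauchy–Schwarz inequality,

$$p^2\le E|\hat\theta-v|^2\;E|\nabla_v\log\Psi|^2 .$$

Each $(\psi'/\psi)(\zeta_t^i)$ is centered and is independent of $v$, of the past, and of the other channels. The terms of the score are therefore orthogonal, and

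$$E|\nabla_v\log\Psi|^2=\pi^2p^2\rho^{-2}+\pi^2E\sum_{i,t}|\nabla_v\mu_t^i|^2/(\sigma_t^i)^2 .$$

Inserting (14) proves (12) for a fixed randomization. The general case follows by Jensen's inequality. ∎

*Proof of Theorem 2.2:* Put $\kappa_1=\min(1/16,\kappa_0/8)$.

a) Use the levels of Section II, discarding those with $c_i<\delta/4$. By (7) and $\sum_i\lambda_i\le4$, the discarded weights $w_i$ have sum at most $4(\delta/4)^2/\delta\le1/4$. Normalize the remaining weights to obtain $\omega_i\le2w_i$. Put

$$M_i=\max(1,\ell_i/2),\qquad R_i=c_i,\qquad\rho=\kappa_1\delta .$$

Then $\rho\le R_i/4$, and (7) gives $\rho\omega_iR_i^{-2m}\le2\kappa_1\lambda_i$. By (6), $\sum_{i:M_i>\ell}\lambda_i\le4\varphi(\ell)$ for every $\ell\ge0$. Thus (11) holds.

Next, (7) and the geometric growth of the $c_i$ give

$$\Gamma(r)\le\frac{4r^2}U\sum_{i:\,c_i\ge r/2}c_i^{-2}\lesssim\frac1U. \tag{15}$$

In words, an input can be fully informative about only a bounded number of channels at a time. With at most $N(\delta)\asymp p^2U/\delta^2$ measurements, the denominator in (12) is $\lesssim p^2/\delta^2$. This proves a).

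b) Use one channel, with $M=\ell_I/2$, $R=1$, and $\rho=\kappa_1\delta$. Since $\varphi(M)>\delta$, (11) holds. Also $\Gamma(r)\le2r^2/T(\delta)$. If the worst-case loss is at most $\Lambda(\delta)$, the denominator in (12) is again $\lesssim p^2/\delta^2$.

c) Use one channel of length $M$, with

$$R=\min\Big\{1,\Big(\frac{p^2M}{n\varphi(M)^2}\Big)^{1/(4m+2)}\Big\},\qquad\rho=\kappa_1\varphi(M)R^{2m}.$$

The hypotheses of the lemma hold, and $n\Gamma\le4nR^2/M\lesssim p^2/\rho^2$. The error is therefore $\gtrsim\rho$, as asserted. ∎

## V. Optimal Rates and the Role of the Noise

*Proof of Theorem 2.3:* The function $\delta^2N(\delta)$ is nonincreasing. For a sufficiently large system constant $C$, the method with $\delta=C\delta_n$ thus uses at most $n$ measurements. If $C\delta_n\ge1$, we simply return 0. This gives $\mathcal E_n\lesssim\delta_n$. Since $N(\delta_n/2)>n$, Theorem 2.2 a) gives the reverse inequality.

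If (5) holds, then $N(\delta)=O(\delta^{-2-1/m})$. If it fails, then $\delta^{2+1/m}N(\delta)\to\infty$ as $\delta\to0$, and so $n^{m/(2m+1)}\delta_n\to\infty$.

To bound $\mathcal R_n$ from above, run the method with $\delta=2\delta_n'$ and then hold its output until time $n$. If time $n$ comes first, the run is cut short. The loss is $\lesssim\Lambda(\delta)+n\delta^2\lesssim n\delta^2$. If $2\delta_n'\ge1$, hold the input 0 throughout.

For the lower bound, take a procedure with worst-case loss $R$, and let it return the mean of its $n$ inputs. By convexity its mean-square error is at most $R/n$. Theorem 2.2 b) gives $R\ge\min(\Lambda(\delta),\kappa^2n\delta^2)$ for every $\delta$. Take $\delta=\delta_n'/2$. ∎

*Proof of Corollary 2.1:* Let $\delta\le1/2$. In the exponential case,

$$T(\delta)\asymp\tau\log(1/\delta),\qquad A(T(\delta))\asymp\tau^{m/(m+1)}.$$

In the polynomial case $T(\delta)$ has order $\delta^{-1/s}$. The order of $A(T)$ is 1, $\log T$, or $T^{(m-s)/(m+1)}$, according as $s>m$, $s=m$, or $s<m$. Substitution in (2) and Theorem 2.3 give the table.

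The lower bound on $\mathcal R_n$ used only bounded noise. For $\mathcal E_n$ with bounded noise, apply Theorem 2.2 c). Take $M\asymp\tau$ in the first row, $M=1$ in the second, and $M\asymp(n/p^2)^{1/(2s+1)}$ in the last. ∎

For a static plant, mixing noise and bounded noise give the same exponent. The following result shows that this fails in the presence of memory.

*Proposition 5.1:* Assume Conditions 2.1 and 2.2 and $\sum_\ell\varphi(\ell)<\infty$. Suppose that the noise is independent of the randomness of the plant and that

$$\sup_a\Big\|\sum_{t=a+1}^{a+T}\epsilon_t\Big\|_q=O(\sqrt T).$$

This holds for every zero-mean $L$-mixing process [26]. Then, for fixed $p$, some procedure has $L_q$-error $O(n^{-m/(2m+1)})$.

*Proof:* For a held input $\theta$, the function $g=\sum_{\ell\ge0}(P_\theta^\ell f-L(\theta))$ is $O(V)$ and solves $g-P_\theta g=f-L(\theta)$. The sum of $f(x_t)-L(\theta)$ over a hold of length $T$ is thus a martingale plus two boundary terms. By (16) its $L_q$-norm is $O(\sqrt T)$. The mean of the measurements therefore estimates $L(\theta)$ with error $O(T^{-1/2})$.

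Apply the central differences (3) to each coordinate, with span $T^{-1/(4m+2)}$. This uses $2mp$ holds and estimates $\nabla L$ with $L_q$-error $O(T^{-m/(2m+1)})$.

The map $\theta\mapsto\Pi(\theta-\alpha K^{-2}\nabla L(\theta))$ fixes $\theta^*$ and contracts $D_0$ with factor $\rho_0=(1-\alpha^2/K^2)^{1/2}$. Iterate it with estimated gradients, using $T_k=\lceil a^k\rceil$ at step $k$, where $1<a<\rho_0^{-2}$. After $k$ steps the time used is $O(T_k)$ and the error is $O(T_k^{-m/(2m+1)})$. ∎

Hence, for $\varphi(\ell)=\ell^{-s}$ with $1<s<m$, the exponent $m/(2m+1)$ is attainable under zero-mean $L$-mixing noise. Over the class of bounded noises the best exponent is $s/(2s+1)$.

## Appendix

We state the published inequalities used above. The first is the square function inequality of Jones, Kaufman, Rosenblatt, and Wierdl [27], applied to the shift on the integers.

*Theorem 6.1:* For $1<q<\infty$ there is a constant $C_q$ such that, for all positive integers $n_0<n_1<\cdots$ and every $e\in\ell^q(\mathbb Z)$,

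$$\sum_t\Big(\sum_{k\ge1}|\mathsf A_{n_k}e(t)-\mathsf A_{n_{k-1}}e(t)|^2\Big)^{q/2}\le C_q\sum_t|e_t|^q .$$

The second statement combines the Burkholder–Davis–Gundy inequality with the Rosenthal–Burkholder inequality for nonnegative variables; see [28].

*Theorem 6.2:* Let $1\le r<\infty$. For a real martingale difference sequence $(\xi_k)$,

$$\Big\|\max_b\Big|\sum_{k\le b}\xi_k\Big|\Big\|_r\le C_r\Big\|\Big(\sum_k\xi_k^2\Big)^{1/2}\Big\|_r. \tag{16}$$

For nonnegative $\mathcal F_{k+1}$-measurable variables $X_k$,

$$\Big\|\sum_kX_k\Big\|_r\le C_r\Big\|\sum_kE[X_k|\mathcal F_k]\Big\|_r+C_r\Big(\sum_kEX_k^r\Big)^{1/r}. \tag{17}$$
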